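# A Short Stability Proof for the Projection Neural Network on Pseudomonotone Variational Inequalities With Symmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a solvable variational inequality whose mapping is continuously differentiable and, on the feasible set, is pseudomonotone with symmetric Jacobian. The main theorem of Hu and Wang states that the associated projection neural network is Lyapunov stable and globally convergent to a solution. For feasible initial points, we prove both conclusions from one integral inequality. The energy function is the known one, but the proof needs no theory of pseudoconvex functions, no invariance principle, and no second Lyapunov function. With one error term added, the inequality also gives stability under infeasible perturbations and convergence of every bounded trajectory. All trajectories are bounded if the feasible set is bounded or the mapping is globally Lipschitz continuous. A counterexample shows that convergence from infeasible initial points can fail in general.

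**Index Terms**—Global convergence, Lyapunov stability, projection neural network, pseudomonotone variational inequality.

## I. INTRODUCTION

Many equilibrium models, as well as the optimality conditions for smooth minimization over a convex set, take the form of a variational inequality (VI) [1], [2]. One way to solve a VI is to build a dynamical system that comes to rest at a solution. The projection neural network [3]–[5] is among the simplest such systems.

For gradient mappings, this network is also called the continuous gradient projection method. Antipin [6] and Bolte [7] proved its convergence for convex objectives. Bolte also treated infeasible initial points, for objectives convex on the whole space, and gave an extension to quasiconvex objectives. May [8] allowed variable step sizes in the convex case, with a proof based on Opial's lemma. Recently, Thieu [9] analyzed indefinite quadratic objectives using uniform continuity of the velocity and an error bound.

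Hu and Wang [10, Th. 2] stated that the network is stable and globally convergent whenever the mapping is pseudomonotone on the feasible set and has a symmetric Jacobian. Their proof draws on an invariance and attraction lemma from [3], the equivalence between pseudoconvex functions and pseudomonotone gradients [11], a characterization of pseudoconvex minima, and a limit-set argument followed by a second Lyapunov function.

In this paper, we keep their energy function and its dissipation inequality, whose convex versions appear in [6]–[8], and remove the supporting theory. The energy is nonnegative because its integrand is. An equilibrium is found by minimizing the speed over the closure of the trajectory, and the stability of that equilibrium makes it the limit. The last implication is a known principle for systems with a continuum of equilibria [12]. Feasibility comes from the usual variation-of-constants formula, as in [7].

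The argument in [10] is carried out only for feasible initial points. We show that its reduction of the general case to this one is invalid, and that the convergence claim is false if all initial points are admitted. We then prove stability in the whole space and show that the trajectories that converge are exactly the bounded ones.

Section II fixes the setting. Section III contains the counterexample and the proofs. Section IV gives two examples, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\Omega\subset R^n$ be closed and convex, and let $F:R^n\to R^n$ be continuously differentiable, with Jacobian $\nabla F$. The VI asks for $z\in\Omega$ such that

$$F(z)^T(u-z)\ge 0\quad\forall u\in\Omega. \tag{1}$$

As in [10], its solution set $\Omega^*$ is assumed nonempty throughout. Let $P$ be the Euclidean projection onto $\Omega$. The projection neural network is

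$$\dot x=\lambda\{-x+P(x-\alpha F(x))\},\qquad x(0)=x_0, \tag{2}$$

where $\lambda,\alpha>0$ are arbitrary. Rescaling time and replacing $F$ by $\alpha F$ changes none of the hypotheses or conclusions below. We therefore take $\lambda=\alpha=1$ and write

$$\dot x=y-x,\qquad y=P(G(x)),\qquad G(u)=u-F(u). \tag{3}$$

*Definition 1:* $F$ is pseudomonotone on $\Omega$ if, for all $u,v\in\Omega$,

$$F(v)^T(u-v)\ge0\implies F(u)^T(u-v)\ge0 .$$

*Definition 2:* Let $D$ be $\Omega$ or $R^n$. An equilibrium $z$ is (Lyapunov) stable in $D$ if, for each $\varepsilon>0$, all trajectories starting in $D$ sufficiently near $z$ remain within $\varepsilon$ of $z$ for $t\ge0$. It is globally asymptotically stable in $D$ if, in addition, every trajectory starting in $D$ converges to it.

Beyond calculus, we use only two textbook facts.

- *Projection* [1, Ch. I]: $P$ is nonexpansive, and a point $y\in\Omega$ equals $P(w)$ if and only if
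$$(y-w)^T(y-v)\le0\quad\forall v\in\Omega. \tag{4}$$
In particular, the equilibria of (3) are exactly the points of $\Omega^*$.
- *Existence* [13]: A locally Lipschitz vector field on $R^n$, such as that of (3), has a unique maximal forward trajectory from each point. If this trajectory is bounded, it exists for all $t\ge0$.

## III. PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH SYMMETRIC JACOBIAN

### A. Existing Stability Results

Theorem 2 of [10] assumes that $F$ is pseudomonotone on $\Omega$ and that $\nabla F$ is symmetric. It asserts Lyapunov stability, global convergence to a solution, and global asymptotic stability when the solution is unique.

Its proof sets aside the case $x_0\notin\Omega$ on the ground that trajectories approach $\Omega$ exponentially. However, they may never enter $\Omega$, and outside $\Omega$ pseudomonotonicity is not assumed. The following counterexample shows that this matters.

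Let $\Omega=\{x\in R^2\mid x_2\le0\}$ and $F=\nabla f$, where

$$f(x)=\tfrac12\|x\|^2-\tfrac13x_1^3\max\{x_2,0\}^3 .$$

Since $f$ is twice continuously differentiable, $\nabla F$ is symmetric everywhere. On $\Omega$ we have $F(x)=x$, so $F$ is even strongly monotone there, and $\Omega^*=\{0\}$. For $x_1,x_2>0$, we have $G(x)=(x_1^2x_2^3,\;x_1^3x_2^2)^T$, and (3) becomes

$$\dot x_1=-x_1+x_1^2x_2^3,\qquad \dot x_2=-x_2 .$$

The solution $x(t)=(4e^{3t},e^{-t})^T$ approaches $\Omega$ exponentially and diverges.

Under the hypotheses of [10], global convergence must therefore be understood as convergence from every point of $\Omega$. Theorem 1 proves the result in this sense. Theorem 2 proves the stability claim in all of $R^n$ and determines which of the remaining trajectories converge.

### B. Initial Points in $\Omega$

*Theorem 1:* Let $F$ be pseudomonotone on $\Omega$, and let $\nabla F$ be symmetric on $\Omega$. Then every solution of (1) is stable in $\Omega$, and every trajectory of (2) with $x_0\in\Omega$ exists for all $t\ge 0$ and converges to a solution of (1). In particular, a unique solution is globally asymptotically stable in $\Omega$.

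*Proof:* By (3),

$$x(t)=e^{-t}x_0+\int_0^te^{s-t}y(s)\,ds. \tag{5}$$

This is a weighted average of points of $\Omega$, so $x(t)\in\Omega$.

Take any $z\in\Omega^*$, write $u_s=z+s(u-z)$, and let

$$E_z(u)=\tfrac12\|u-z\|^2+\int_0^1F(u_s)^T(u-z)\,ds .$$

For $u\in\Omega$,

$$F(u)^T(u-z)\ge0,\qquad E_z(u)\ge\tfrac12\|u-z\|^2,\qquad \nabla E_z(u)=u-z+F(u). \tag{6}$$

The first relation is pseudomonotonicity applied to (1). Used at $u_s$, it shows that the integrand is nonnegative, which gives the second. The third holds because the integrand has gradient $F(u_s)+s\nabla F(u_s)^T(u-z)$, which by symmetry is $\frac{d}{ds}[sF(u_s)]$.

Now (4) with $w=G(x)$ and $v=z$, followed by (6), gives

$$0\ge(\dot x+F(x))^T(\dot x+x-z)\ge\|\dot x\|^2+\frac{d}{dt}E_z(x). \tag{7}$$

Integrating,

$$\tfrac12\|x(t)-z\|^2+\int_0^t\|\dot x\|^2ds\le E_z(x_0). \tag{8}$$

The first term shows that the trajectory is bounded, and hence exists for all $t\ge0$. It also shows that every $z\in\Omega^*$ is stable in $\Omega$, since $E_z(x_0)\to0$ as $x_0\to z$.

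The second term shows that $\inf_t\|\dot x(t)\|=0$. Hence the continuous function $\|P(G(u))-u\|$ vanishes at some point $\bar z$ of the compact closure of the trajectory. Then $\bar z\in\Omega^*$, so $\bar z$ is stable. The trajectory comes arbitrarily close to $\bar z$, and by stability it eventually stays within any given distance of $\bar z$. Thus $x(t)\to\bar z$. $\square$

*Remark 1:* Inequality (7) is the one used in [10]; the savings are in the other steps. Formula (5) replaces the invariance lemma. The sign of the integrand replaces both the equivalence theorem of [11] and the characterization of pseudoconvex minima. The last paragraph replaces the limit-set argument and the second Lyapunov function. Unlike the arguments in [8] and [9], the proof does not first establish that objective values converge or that $\dot x(t)\to0$.

### C. Arbitrary Initial Points

For an infeasible trajectory, we apply the same calculation to a feasible curve that follows it closely.

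*Theorem 2:* Under the assumptions of Theorem 1, the following hold.

1. Every solution of (1) is stable in $R^n$.
2. A trajectory of (2) with $x_0\in R^n$ converges to a solution of (1) if and only if it is bounded.
3. If $\Omega$ is bounded, or if $F$ is Lipschitz continuous on $R^n$, then every trajectory is bounded.

*Proof:* Let $d=\|x_0-P(x_0)\|$ and

$$p(t)=x(t)-e^{-t}(x_0-P(x_0)).$$

This is the average (5) with $P(x_0)$ in place of $x_0$ and with the same $y$. Hence $p(t)\in\Omega$ and $\dot p=y-p$.

Fix $z\in\Omega^*$. Since $y-G(p)=\dot p+F(p)$ and $y-z=\dot p+p-z$, applying (6) and then (4) gives

$$\|\dot p\|^2+\frac{d}{dt}E_z(p)\le(y-G(p))^T(y-z)\le(G(x)-G(p))^T(y-z). \tag{9}$$

Suppose that $\|x(s)-z\|\le r$ for $0\le s\le t$. Then $d\le r$, so $x(s)$ and $p(s)$ lie in the closed ball of radius $2r$ about $z$. Let $L$ be a Lipschitz constant of $G$ on this ball. Using $z=P(G(z))$, we obtain

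$$\|G(x(s))-G(p(s))\|\le Lde^{-s},\qquad \|y(s)-z\|\le Lr .$$

Integrating (9) now yields (8) with one error term:

$$\tfrac12\|p(t)-z\|^2+\int_0^t\|\dot p\|^2ds\le E_z(P(x_0))+L^2rd. \tag{10}$$

Consequently, a trajectory with $\|x_0-z\|<r$ never reaches distance $r$ from $z$, provided that

$$d+\sqrt{2E_z(P(x_0))+2L^2rd}<r. \tag{11}$$

Indeed, at the first time it did so, (10) would give $r\le d+\|p(t)-z\|<r$.

1) For fixed $r>0$, the left side of (11) tends to zero as $x_0\to z$. Thus $z$ is stable in $R^n$.

2) If the trajectory is bounded, then (10) holds for all $t\ge 0$ with a single $r$. Hence $\dot p$ is square integrable, and so is $\dot x=\dot p-e^{-t}(x_0-P(x_0))$. The last paragraph of the proof of Theorem 1 applies, with stability supplied by part 1. The converse is immediate.

3) If $\Omega$ is bounded, then so are $p$ and $x$. If $F$ is Lipschitz continuous on $R^n$, then $L$ can be chosen independently of $r$, and (11) holds for all large $r$. $\square$

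The three parts together give the conclusion of [10, Th. 2] in the whole space under either additional condition.

*Corollary 1:* In addition to the assumptions of Theorem 1, suppose that $\Omega$ is bounded or that $F$ is Lipschitz continuous on $R^n$. Then every trajectory of (2) converges to a solution of (1), and a unique solution is globally asymptotically stable in $R^n$.

## IV. ILLUSTRATIVE EXAMPLES

In both examples, $\Omega$ is the nonnegative quadrant of $R^2$ and $\lambda=\alpha=1$.

*Example 1:* The integral term of $E_z$ cannot be dropped from the proof. Let

$$F(x)=\begin{pmatrix}10&-4\\-4&2\end{pmatrix}x .$$

The matrix is symmetric and positive definite, so Theorem 1 applies with $\Omega^*=\{0\}$. At $x=(1,1)^T$, we have $G(x)=(-5,3)^T$ and $\dot x=(-1,2)^T$. Thus $x^T\dot x=1$, and the distance to the solution is increasing at this point.

*Example 2:* Let

$$F(x)=\varphi(x_1-x_2)\begin{pmatrix}1\\-1\end{pmatrix},\qquad \varphi(a)=\frac{a}{1+a^2}.$$

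This mapping is globally Lipschitz continuous and has a symmetric Jacobian. It is pseudomonotone because $\varphi(a)$ has the sign of $a$, and $a(b-a)\ge0$ implies $b(b-a)\ge0$. It is not monotone on $\Omega$, because $\varphi$ decreases for $a>1$.

The solution set is the ray $x_1=x_2\ge0$. By Corollary 1, every trajectory converges to a point of this ray. This includes trajectories such as $x(t)=-e^{-t}(1,1)^T$, which never enter $\Omega$.

## V. CONCLUDING REMARKS

For a solvable VI whose continuously differentiable mapping is pseudomonotone with symmetric Jacobian on $\Omega$, stability and convergence from feasible initial points follow from the two terms of (8). The perturbed form (10) extends stability to the whole space and convergence to all bounded trajectories. The counterexample shows that boundedness is not automatic for infeasible initial points. It is guaranteed when $\Omega$ is bounded or $F$ is globally Lipschitz continuous.

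## REFERENCES

[1] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. New York: Academic, 1980.

[2] P. T. Harker and J. S. Pang, "Finite-dimensional variational inequality and nonlinear complementarity problems: A survey of theory, algorithms and applications," *Math. Program.*, vol. 48, pp. 161–220, 1990.

[3] Y. Xia and J. Wang, "On the stability of globally projected dynamical systems," *J. Optim. Theory Appl.*, vol. 106, no. 1, pp. 129–150, 2000.

[4] X. B. Liang and J. Wang, "A recurrent neural network for nonlinear optimization with a continuously differentiable objective function and bound constraints," *IEEE Trans. Neural Netw.*, vol. 11, no. 6, 2000.

[5] Y. Xia, H. Leung, and J. Wang, "A projection neural network and its application to constrained optimization problems," *IEEE Trans. Circuits Syst. I*, vol. 49, no. 4, pp. 447–458, 2002.

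[6] A. S. Antipin, "Minimization of convex functions on convex sets by means of differential equations," *Differ. Equ.*, vol. 30, no. 9, 1994.

[7] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *J. Optim. Theory Appl.*, vol. 119, no. 2, pp. 235–259, 2003.

[8] R. May, "On the convergence of the continuous gradient projection method," arXiv:1808.07705, 2018.

[9] N. N. Thieu, "Dynamical systems and nonconvex quadratic programs," arXiv:2609.06088, 2026.

[10] X. Hu and J. Wang, "Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network," *IEEE Trans. Neural Netw.*, vol. 17, no. 6, pp. 1487–1499, 2006.

[11] S. Karamardian and S. Schaible, "Seven kinds of monotone maps," *J. Optim. Theory Appl.*, vol. 66, no. 1, pp. 37–46, 1990.

[12] S. P. Bhat and D. S. Bernstein, "Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria," *SIAM J. Control Optim.*, vol. 42, no. 5, pp. 1745–1775, 2003.

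[13] R. K. Miller and A. N. Michel, *Ordinary Differential Equations*. New York: Academic, 1982.
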